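# The Real-Space Mutual Information of the Critical Planar Ising Model: Scaling Limit and Operator Content

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coarse-graining by real-space mutual information (RSMI) selects the variables of a block that are most informative about its distant environment. At a critical point these are expected to be the relevant operators of the field theory. We prove this for the critical nearest-neighbour Ising model on the square lattice. When a convex block and a surrounding convex buffer are enlarged together, the RSMI, the canonical correlations between block and environment, and the optimal RSMI for any given number of states all converge to those of the continuum magnetization field. A finite-state function of block magnetizations loses arbitrarily little information. For a disc of radius $r$ and the exterior of a concentric disc of radius $R>r$, the canonical correlations converge to $(r/R)^{\Delta}$, where $\Delta$ runs through all scaling dimensions of the Ising conformal field theory, with multiplicity. For wide circular buffers, maximizing the RSMI is, to leading order, the same as quantizing the spin operator.

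## I. Introduction

A real-space renormalization group (RG) transformation needs a rule that replaces a block of spins by a simpler variable [1]. Koch-Janusz and Ringel proposed to choose this rule by maximizing the mutual information between the new variable and the environment beyond a buffer [2]. Lenggenhager *et al.* argued that a rule retaining all of this information does not increase the range of interactions [3]. They also observed that such a rule need not exist when the number of states is prescribed, and asked which variables should be kept and how many.

The expected answer at a critical point is that relevance for information coincides with relevance for the RG. Gordon *et al.* derived this on a cylinder, using the transfer matrix [4], and numerical work supports it in the plane [5]. In the plane, however, the lattice has no dilation symmetry and no transfer matrix from one circle to the next.

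The known convergence of correlation functions [6,7] does not settle the matter either. The RSMI is optimized over *all* functions of the spins in a block, and mutual information is only lower semicontinuous under weak limits. Microscopic patterns could carry long-range information that the scaling limit does not see.

We prove that in the critical planar Ising model they do not. The RSMI variational problem therefore has a continuum limit. For circular blocks we diagonalize it exactly, at every buffer thickness, and recover the full operator content of the conformal field theory (CFT).

Section II defines the problem and Sec. III states the convergence theorem. Section IV solves the circular case, and Sec. V describes the optimal variable. Section VI discusses what remains open. Appendices A–D contain the proofs, and Appendix E compares them with earlier work.

## II. The RSMI problem at criticality

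Let $\mu$ be the critical zero-field nearest-neighbour Ising measure on $L^{-1}\mathbb Z^2\subset\mathbb C$. For $U\subset\mathbb C$, write $\sigma_U$ for the spins in $U$.

The *block* $V$ is a bounded open convex set. The *environment* is $E=\mathbb C\setminus\overline W$, where $W\supset\overline V$ is also bounded, open and convex. The region in between is the buffer. These sets stay fixed as $L\to\infty$.

A *rule* with $m$ states is a Markov kernel producing $H\in\{1,\dots,m\}$ from $\sigma_V$. Its RSMI is $I(H:\sigma_E)$, which is at most $I(\sigma_V:\sigma_E)$. We denote the maximum over such rules by $I_m^L$.

The *canonical correlations* $1=\rho_0\ge\rho_1\ge\dots$ are the singular values of the map $F\mapsto\mathbb E[F|\sigma_E]$ on $L^2(\sigma_V)$. Thus $\rho_1$ is the largest correlation coefficient between any function of the block and any function of the environment. If $p$ is the density of the joint law with respect to the product of its marginals, then, with norms and averages in the product law,
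$$
I=\mathbb E[p\log p],\qquad \chi^2:=\|p-1\|_2^2=\sum_{n\ge1}\rho_n^2 .
$$
The same definitions apply to any pair of random variables.

For a suitable constant $c_0$, the rescaled spin correlations $(c_0L^{1/8})^n\mu(\sigma_{z_1}\cdots\sigma_{z_n})$ converge at distinct points to [6]
$$
S(z_1,\dots,z_n)=\Big(2^{-n/2}\sum_{\substack{\tau\in\{\pm1\}^n\\ \sum\tau_i=0}}\ \prod_{i<j}|z_i-z_j|^{\tau_i\tau_j/2}\Big)^{1/2}.\tag{1}
$$
The magnetizations $\Phi_L(f)=c_0L^{-15/8}\sum_xf(x)\sigma_x$ converge jointly in law to a field $\Phi(f)$ with these moments [7]. Here $f$ may be continuous with compact support, or the indicator of a square. For open $U$, we write $\Phi_U$ for the field tested on functions compactly supported in $U$.

## III. The scaling limit

The main step is to show that everything a region knows about the outside can be reproduced from finitely many noisy magnetizations (proof in Appendix B).

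**Proposition 1.** *Let $V\subset\mathbb C$ be any compact set, let $a,\varepsilon>0$, and put $O=\{z:\operatorname{dist}(z,V)\ge4a\}$. There are finitely many disjoint squares $Q_i$ within distance $3a$ of $V$, and a constant $k_*$, with the following property. For all large $L$ there are numbers $k_i\in[0,k_*]$ and a Markov kernel $\mathsf R$ such that, for*
$$
Z_i=k_i\Phi_L(1_{Q_i})+\mathcal N_i
$$
*with independent standard Gaussians $\mathcal N_i$, the laws of $(\sigma_V,\sigma_O)$ and $(\mathsf R(Z),\sigma_O)$ differ by at most $\varepsilon$ in total variation.*

The idea is to observe the spins around $V$ through strong noise. Given the observation, the system is again a ferromagnet, now in a weak random field. Any influence that still crosses the observed region must shift the magnetization in many places. The observation would detect those shifts and would then carry more information than is available.

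Proposition 1 leads to our first result (proof in Appendix C).

**Theorem 1.** *Let $V$ and $E$ be as in Sec. II. As $L\to\infty$:*

1. *$I(\sigma_V:\sigma_E)\to I(\Phi_V:\Phi_E)<\infty$.*
2. *The canonical correlations of $(\sigma_V,\sigma_E)$ converge in $\ell^2$ to those of $(\Phi_V,\Phi_E)$.*
3. *For each $m$, $I^L_m$ converges to the supremum of $I(H:\Phi_E)$ over $m$-state rules applied to $\Phi_V$.*
4. *For each $\varepsilon>0$ there is a fixed finite-valued function $H$ of finitely many magnetizations $\Phi_L(1_Q)$, with squares $Q\subset V$, such that $I(H:\sigma_E)\ge I(\sigma_V:\sigma_E)-\varepsilon$ for all large $L$.*

The perfect rule of Ref. [3] can thus be approached to any accuracy, with a number of states that does not grow with the block. Since (1) is Möbius covariant, the limits in parts 1–3 are Möbius invariant.

## IV. Soluble example: circular blocks

For discs the limiting problem can be diagonalized (proof in Appendix D).

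**Theorem 2.** *Let $V=\{|z|<r\}$ and $E=\{|z|>R\}$, with $q=r/R<1$. Then $(\rho_n)\to(q^{\Delta_n})$ in $\ell^2$ as $L\to\infty$, where $\Delta_0\le\Delta_1\le\dots$ are defined by*
$$
\sum_nx^{\Delta_n}=\mathcal Z(x):=\frac12\prod_{k\ge1}(1+x^{k-\frac12})^2+\frac12\prod_{k\ge1}(1-x^{k-\frac12})^2+x^{1/8}\prod_{k\ge1}(1+x^k)^2 .\tag{2}
$$

These are the dimensions of the identity, spin and energy operators of the Ising CFT and of all their descendants:
$$
\mathcal Z(x)=1+x^{1/8}+x+2x^{9/8}+4x^2+3x^{17/8}+\cdots .
$$
Exactly four non-constant features of the block decay more slowly than $q^2$. They match the spin, the energy and the two derivatives of the spin.

**Corollary 1.** *In this geometry the maximal correlation tends to $(r/R)^{1/8}$. The Rényi-2 mutual information $\log(1+\chi^2)$ tends to $\log\mathcal Z(r^2/R^2)$.*

Up to the Casimir factor, $\mathcal Z$ is the torus partition function of the CFT.

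Enlarging $V$ or $E$ can only increase each singular value. The exponents therefore do not depend on the shape, and they apply in particular to square blocks.

**Corollary 2.** *Suppose that $V$ lies between the discs of radii $r_1$ and $r_2$ about the origin, and $W$ between those of radii $R_1$ and $R_2$, with $r_2<R_1$. Then*
$$
(r_1/R_2)^{\Delta_n}\le\lim_{L\to\infty}\rho_n\le(r_2/R_1)^{\Delta_n}.
$$

## V. The optimal coarse-grained variable

We return to concentric discs. Let $\psi_L(\sigma_V)$ be the normalized singular function belonging to $\rho_1$.

**Corollary 3.** *There are $\alpha,C>0$ such that, for all small $q$, all $L\ge L_0(q)$ and every rule $H$ with any number of states,*
$$
\Big|\,I(H:\sigma_E)-\tfrac12q^{1/4}\big(1-\mathbb E\operatorname{Var}(\psi_L|H)\big)\Big|\le Cq^{1/4+\alpha}.
$$

*Proof.* By Lemma 1 of Appendix A, $p=1+O(q^\alpha)$ uniformly, where $\alpha\le1$. The density of $(H,\sigma_E)$ is an average of $p$, so $I(H:\sigma_E)=\frac12\chi^2(H:\sigma_E)(1+O(q^\alpha))$. In terms of the singular functions $\psi^{(n)}$,
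$$
\chi^2(H:\sigma_E)=\sum_{n\ge1}\rho_n^2\,\|\mathbb E[\psi^{(n)}|H]\|_2^2 .
$$
By Theorem 2, the terms with $n\ge2$ contribute $O(q^2)$, and $\rho_1^2\to q^{1/4}$. ∎

To leading order, the best rule is therefore the least-squares quantizer of the single variable $\psi_L$. Taking $H=\sigma_V$ shows that the total RSMI is $\frac12q^{1/4}(1+O(q^\alpha))$.

In the continuum the leading singular function $\psi$ does not depend on the buffer. It is the state created by the spin operator at the centre of the block. For $r=1$ it satisfies $\mathbb E[\psi\,\Phi(f)]=\int f$ (Appendix D). Its squared correlation with a linear filter $\Phi(f)$ is therefore
$$
\Big(\int f\Big)^2\Big/\iint f(z)f(w)\,|z-w|^{-1/4}.
$$
The supremum is given by the Riesz equilibrium density $f\propto(1-|z|^2)^{-7/8}$ [16]. It equals
$$
\frac1{\Gamma(7/8)\Gamma(9/8)}=\frac8\pi\sin\frac\pi8\approx0.974 .
$$
So $\psi$ is not linear in the field, and its best linear approximation is sharply peaked at the boundary. This is consistent with the filters found numerically [5].

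## VI. Conclusions and Outlook

For the critical planar Ising model, the RSMI principle has a continuum limit and is solved to any accuracy by finitely many states. For circular blocks its spectrum is exactly the operator content of the CFT.

The results concern one coarse-graining step with a large block. We do not treat iteration of the rule or the locality of the renormalized Hamiltonian. We obtain no rate of convergence, and no closed form for the Shannon RSMI at fixed $q$.

The proof of Proposition 1 uses planar crossing estimates and the fact that the model stays monotone in arbitrary fields. Extending it to three dimensions, or to the Potts model, would need a replacement for one of these.

## References

[1] L. P. Kadanoff, Physics **2**, 263 (1966).

[2] M. Koch-Janusz and Z. Ringel, Nat. Phys. **14**, 578 (2018).

[3] P. M. Lenggenhager, D. E. Gökmen, Z. Ringel, S. D. Huber and M. Koch-Janusz, arXiv:1809.09632.

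[4] A. Gordon, A. Banerjee, M. Koch-Janusz and Z. Ringel, Phys. Rev. Lett. **126**, 240601 (2021).

[5] D. E. Gökmen, Z. Ringel, S. D. Huber and M. Koch-Janusz, Phys. Rev. Lett. **127**, 240603 (2021).

[6] D. Chelkak, C. Hongler and K. Izyurov, Ann. Math. **181**, 1087 (2015); J. Dubédat, arXiv:1112.4399.

[7] F. Camia, C. Garban and C. M. Newman, Ann. Probab. **43**, 528 (2015).

[8] H. Duminil-Copin, C. Hongler and P. Nolin, Commun. Pure Appl. Math. **64**, 1165 (2011).

[9] J. Ding, J. Song and R. Sun, arXiv:2107.09243.

[10] C. M. Newman, Z. Wahrsch. Verw. Gebiete **33**, 75 (1975).

[11] S. Karlin and Y. Rinott, J. Multivariate Anal. **10**, 467 (1980).

[12] E. Nelson, J. Funct. Anal. **12**, 97 and 211 (1973).

[13] S. Verdú, IEEE Trans. Inf. Theory **56**, 3712 (2010).

[14] A. A. Belavin, A. M. Polyakov and A. B. Zamolodchikov, Nucl. Phys. B **241**, 333 (1984).

[15] D. Friedan, Z. Qiu and S. Shenker, Commun. Math. Phys. **107**, 535 (1986); V. G. Kac and A. K. Raina, *Bombay Lectures on Highest Weight Representations* (1987).

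[16] N. S. Landkof, *Foundations of Modern Potential Theory* (1972).

[17] R. Eldan, Geom. Funct. Anal. **23**, 532 (2013); A. El Alaoui and A. Montanari, IEEE Trans. Inf. Theory **68**, 7423 (2022).

[18] M. Aizenman and J. Wehr, Commun. Math. Phys. **130**, 489 (1990).

[19] J. Ding, F. Huang and A. Xia, arXiv:2310.12141.

[20] F. Caravenna, R. Sun and N. Zygouras, J. Eur. Math. Soc. **19**, 1 (2017).

[21] O. Schramm and S. Smirnov, Ann. Probab. **39**, 1768 (2011).

[22] P. Cahen, C. Garban and A. Sepúlveda, arXiv:2610.02064.

[23] J. Wilms, M. Troyer and F. Verstraete, arXiv:1011.4421; X. Lyu and N. Kawashima, arXiv:2311.05891.

## Appendix A: Correlation estimates

Write $G(x,y)=\mu(\sigma_x\sigma_y)$. Besides (1) and the FKG inequality, we use three known results.

**(A1)** In the critical FK–Ising model, a rectangle of given aspect ratio is crossed with probability bounded away from $0$ and $1$, uniformly in its size and boundary conditions. A site is connected to lattice distance $n$ with probability at least $cn^{-1/8}$. Moreover $G(x,y)\le C(1+L|x-y|)^{-1/4}$ [8].

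**(A2)** On a finite ferromagnetic graph with arbitrary fields, $\operatorname{Cov}(\sigma_u,\sigma_v)$ is at most the zero-field value of $\langle\sigma_u\sigma_v\rangle$ [9, Corollary 1.3].

**(A3)** The correlation $\mu(\sigma_{x_1}\cdots\sigma_{x_n})$ lies between $0$ and the corresponding moment of the centred Gaussian vector with covariance $G$ [10]. In particular, $\Phi(f)$ has all exponential moments.

Let $\nu$ be obtained from $\mu$ by adding a finitely supported field and conditioning on finitely many spins. For disjoint finite sets $A,B$ of unconditioned sites, define
$$
J_\nu(A,B)=\log\frac{\nu(+,+)\,\nu(-,-)}{\nu(+,-)\,\nu(-,+)},
$$
where, for example, $\nu(+,-)=\nu(\sigma_A\equiv+,\ \sigma_B\equiv-)$. By the Markov property, an unbounded set such as $E$ or $O$ can always be replaced by its finite boundary layer.

**Lemma 1.** *Write $J=J_\nu(A,B)$.*

*(i) For configurations $b,b'$ on $B$, the function $\log[\nu(\sigma_A=\cdot\,|b)/\nu(\sigma_A=\cdot\,|b')]$ has absolute value at most $2J$. If $b\ge b'$, it is increasing. If $b\equiv+$ and $b'\equiv-$, its oscillation is $J$.*

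*(ii) $\tanh(J/4)$ is at most the probability that $A$ is connected to $B$ in the zero-field FK model in which the conditioned sites are deleted and $A$ and $B$ are each contracted to a point.*

*(iii) Suppose all lengths are large compared with the lattice spacing. If $\operatorname{dist}(A,B)\ge u\operatorname{diam}A$, then $J\le C(u)$. If $A$ lies in a disc of radius $r$ and $B$ lies outside the concentric disc of radius $R\ge2r$, then $J\le C(r/R)^\alpha$, for an absolute constant $\alpha\in(0,1]$.*

*Proof.* (i) Marginals of $\nu$ are log-supermodular [11]. Hence
$$
w(a,b)=\log\frac{\nu(a,b)\,\nu(-,-)}{\nu(a,-)\,\nu(-,b)}
$$
has increasing differences and lies in $[0,J]$. The function in (i) equals $w(\cdot,b)-w(\cdot,b')$ plus a constant. It cannot be everywhere positive or everywhere negative.

(ii) Work in a finite box and pass to the limit. Conditioned spins act as fields on their neighbours. After the contraction, the marginal law of the two new spins has coupling $J/4$. Add fields at these two points to cancel their effective fields. Their covariance is then $\tanh(J/4)$, and (A2) applies.

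(iii) For the first bound, cover a level set of $\operatorname{dist}(\cdot,A)$ between $A$ and $B$ by boundedly many small squares. By (A1) and FKG, all of them are surrounded by dual circuits with probability at least $c(u)$. This prevents a connection. For the second bound, use dual circuits in successive dyadic annuli. ∎

The next lemma says that a monotone influence on a whole square is visible in a single spin.

**Lemma 2.** *Let $S\subset S'$ be concentric lattice squares of sides $n$ and $3n$, up to rounding. If $f$ is an increasing function of the spins on $\partial S'$ and $x\in S$, then*
$$
\operatorname{Cov}_\mu(f,\sigma_x)\ge cn^{-1/8}\big[\mu(f|\sigma_S\equiv+)-\mu(f|\sigma_S\equiv-)\big].
$$

*Proof.* In the Edwards–Sokal coupling, the conditional mean of $f\sigma_x$ given the bonds is nonnegative, because $f$ is increasing.

By (A1) and FKG, with probability at least $cn^{-1/8}$ there is an open circuit around $S$ inside $S'$ and $x$ is connected to $\partial S'$. In that case $x$ is connected to the innermost such circuit.

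The event that the innermost circuit is $\gamma$ and is connected to $x$ depends only on bonds on or inside $\gamma$. Given this event, the mean of $f\sigma_x$ is $\frac12[\mu(f|\sigma_\gamma\equiv+)-\mu(f|\sigma_\gamma\equiv-)]$. By the Markov property and FKG, this is at least half of the bracket in the statement. ∎

## Appendix B: Proof of Proposition 1

Take $N$ large and then $L\gg N$, and put $\ell=L/N$. Constants may depend on $V$ and $a$, but not on $N$ or $L$.

The grid of mesh $1/N$, rounded to lattice lines, cuts the plane into closed *cells* $K_j$. The *core* $b_j$ consists of the sites in the concentric square of side $(1-\kappa)/N$. Neighbouring cores are separated by *corridors* of width $\kappa/N$. Cutting a corridor into squares and using (A1), we fix $\kappa$ so small that a corridor is crossed lengthwise with FK probability at most $1/100$, under any boundary conditions.

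Let $\mathcal J$ index the cells contained in $\{2a<\operatorname{dist}(\cdot,V)<3a\}$, and let $\Lambda$ be the union of their cores. We observe
$$
Y_x=s\sigma_x+\sqrt s\,\mathcal N_x\quad(x\in\Lambda),\qquad 0<s\le t:=N^{-\alpha}\ell^{-7/4}.
$$
Given $Y=y$, the law $\nu=\nu_y$ of the spins is $\mu$ with the field $y$ added. Define
$$
\nu^\pm=\nu(\cdot\,|\sigma_O\equiv\pm),\qquad M_j=\ell^{-15/8}\sum_{x\in b_j}\sigma_x,\qquad d_j=\nu^+(M_j)-\nu^-(M_j)\ge0 .
$$
By (A1), $\mu(M_j^2)\le C$.

Let $\gamma$ now denote the law of the noise $\sqrt s\,\mathcal N$. Its shift by $sv$ has density $e_v(y)=\exp(\langle y,v\rangle-s|v|^2/2)$, and
$$
\int e_ve_{v'}\,d\gamma=e^{s\langle v,v'\rangle}.\tag{B1}
$$
We write $e_j$ for $e_v$ with $v=\sigma_{b_j}$.

### 1. The field is weak in every cell

Call $y$ *good* if
$$
|\mu(f\,(e_j-1)\,|\,\xi)|\le N^{-\alpha/4}
$$
for all $j\in\mathcal J$, for $f\in\{1,M_j\}$, and for all configurations $\xi$ on $\partial K_j$. We claim that, for every $s\le t$, the observation $Y$ is good with probability at least $1-C/N$.

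Let $\Omega_j=s\sum_{x\in b_j}\sigma_x\sigma'_x$ for independent samples $\sigma,\sigma'$ of $\mu$. Let $G_j$ be the restriction of $G$ to $b_j$. By (A1), $s\|G_j\|_{\rm HS}\le CN^{-\alpha}$. Expanding the exponential and using (A3) gives, for fixed $\lambda$ and large $N$,
$$
1\le\mathbb Ee^{\lambda\Omega_j}\le\det(1-\lambda^2s^2G_j^2)^{-1/2}.
$$
Consequently
$$
\|e^{\lambda\Omega_j}-1\|_2\le C_\lambda N^{-\alpha}.\tag{B2}
$$

Let $\zeta$ be the configuration on a contour midway between $b_j$ and $\partial K_j$. Put $X(\zeta,y)=\mu(f(e_j-1)|\zeta)$. By Lemma 1, the law of $\sigma_{b_j}$ given $\zeta$ has bounded density with respect to $\mu$. Gaussian hypercontractivity [12], (B1), (B2) and Cauchy–Schwarz give, for fixed $p\ge2$,
$$
\|X(\zeta,\cdot)\|^2_{L^p(\gamma)}\le\mathbb E\big[f(\sigma)f(\sigma')(e^{(p-1)\Omega_j}-1)\big]\le C_pN^{-\alpha}.
$$
In the middle expression, $\sigma$ and $\sigma'$ are independent samples of $\mu(\cdot|\zeta)$.

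Lemma 1 also gives $\sup_\xi|\mu(X|\xi)|\le C\mu(|X|)$. By Minkowski's and Markov's inequalities, cell $j$ violates the condition with $\gamma$-probability at most $C_pN^{-\alpha p/4}$. The true law of $Y_{b_j}$ has density $\mu(e_j)$, which is bounded in $L^2(\gamma)$ by (B1) and (B2). Cauchy–Schwarz and a union bound over $O(N^2)$ cells prove the claim when $p$ is large.

### 2. The magnetization controls the influence on a cell

We show that, for good $y$ and $j\in\mathcal J$,
$$
J_\nu(K_j,O)\le C(d_j+N^{-3}).\tag{B3}
$$
Let $S_k$ be the square of $3^k\times3^k$ cells centred on $K_j$. Put $J_k=J_\nu(S_k,O)\le C$ and $\omega=\alpha^2/16$. It suffices to prove, for each fixed $k$,
$$
J_k\le C_k\,(d_j+N^{-\omega}J_{k+1}),\tag{B4}
$$
since iterating this $\lceil3/\omega\rceil$ times gives (B3).

Let $\Gamma$ be the set of sites of $S_{k+1}$ on the grid lines. Let $S^*$ be a concentric square of cells, about $N^{\alpha/16}$ cells wide. By Lemma 1(iii), conditioning on the spins of $\partial S^*$ multiplies the $\mu$-law of $\sigma_\Gamma$ by $1+O_k(N^{-\omega})$.

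Adding the field $y$ multiplies the conditional law of the grid spins in $S^*$ by a normalized product of $O(N^{\alpha/8})$ factors $\mu(e_i|\xi)$. Each factor is $1+O(N^{-\alpha/4})$. After averaging over $\partial S^*$, we find that the $\nu^-$-law of $\sigma_\Gamma$ has density $1+O_k(N^{-\omega})$ with respect to its $\mu$-law.

Goodness and Lemma 1 also give, for $\xi$ on $\partial K_j$,
$$
\nu(M_j|\xi)=\mu(M_j|\xi)+O(N^{-\alpha/4}),\qquad|\mu(M_j|\xi)|\le C.
$$

Let $f$ be the density of $\nu^+$ with respect to $\nu^-$ on $S_{k+1}$. It is an increasing function of the spins on $\partial S_{k+1}$. It is bounded above and below by positive constants, and its oscillation is at most $CJ_{k+1}$. Moreover,
$$
d_j=\operatorname{Cov}_{\nu^-}(f,M_j),\qquad J_k=\log\frac{\nu^-(f|\sigma_{S_k}\equiv+)}{\nu^-(f|\sigma_{S_k}\equiv-)}.
$$
In the second formula it is enough to condition on $\partial S_k\subset\Gamma$. Replacing $\nu^-$ by $\mu$ therefore changes the covariance, and each conditional mean, by $O_k(N^{-\omega}\operatorname{osc}f)$. Lemma 2, summed over $x\in b_j$, now gives (B4).

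### 3. The information budget

Let $P_s^\pm$ be the law of $Y$ given $\sigma_O\equiv\pm$. Girsanov's formula for the process $s\sigma+B_s$, with $B$ a Brownian motion, gives [13]
$$
D_{\rm KL}(P_t^+\|P_t^-)=\frac12\int_0^t\mathbb E_{P^+_s}\sum_{x\in\Lambda}\big(\nu^+(\sigma_x)-\nu^-(\sigma_x)\big)^2\,ds .
$$
The left side is at most $C$, by data processing and Lemma 1. Fix $s\le t$ for which the integrand is at most $C/t$.

The unconditioned law of $Y$ has bounded density with respect to $P_s^+$. Applying Cauchy–Schwarz within each core, we obtain
$$
\mathbb E\sum_{j\in\mathcal J}d_j^2\le C\ell^{-7/4}/t=CN^\alpha.\tag{B5}
$$

### 4. The observation screens the block

Let $y$ be good and put $h=\lceil(\log N)^2\rceil$. Use level sets of $\operatorname{dist}(\cdot,V)$ to cut the observed region into at least $cN/h$ layers of thickness $h/N$. For one of these layers, the set $\mathcal L$ of cells contained in it satisfies
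$$
\sum_{j\in\mathcal L}d_j\le\frac{Ch}N\sum_{j\in\mathcal J}d_j\le Ch\Big(\sum_{j\in\mathcal J}d_j^2\Big)^{1/2}.\tag{B6}
$$
Let $V'$ be the $a$-neighbourhood of $V$, and let $F(\sigma_{V'})\in[0,1]$. Write $F^\pm$ for the conditional mean of $F$ under $\nu^\pm$ given the spins in the cores of $\mathcal L$. We need two estimates.

First, a path from $V'$ to $O$ that avoids these cores must cross a self-avoiding chain of at least $h/2$ corridors. By Lemma 1(ii),
$$
|F^+-F^-|\le CN^2(4/100)^{h/2}\le C/N.\tag{B7}
$$
Second, changing the spins in one core changes $F^-$ by at most $CN^{-\alpha}$. This is Lemma 1(iii), with the other cores and $O$ conditioned.

Given the spins $\xi$ on the grid lines, the cores are independent, with the same laws under $\nu^+$ and $\nu^-$. Set
$$
u_j(\xi)=\log\frac{\nu(\sigma_{b_j}\equiv+|\xi)}{\nu(\sigma_{b_j}\equiv-|\xi)} .
$$
This depends only on the spins of $\partial K_j$, and its oscillation is $J_\nu(b_j,\partial K_j)\le C$.

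For $\xi\ge\xi'$, Lemma 1(i) shows that the log-ratio of the two conditional laws of $\sigma_{b_j}$ has oscillation $u_j(\xi)-u_j(\xi')$. This also bounds their total variation distance. Changing the law of one core at a time gives
$$
|\nu(F^-|\xi)-\nu(F^-|\xi')|\le CN^{-\alpha}\sum_{j\in\mathcal L}\big(u_j(\xi)-u_j(\xi')\big).
$$
Average over a monotone coupling of $\nu^+$ and $\nu^-$, and use $\nu^+(u_j)-\nu^-(u_j)\le CJ_\nu(K_j,O)$. Together with (B3), (B6) and (B7), this yields
$$
|\nu^+(F)-\nu^-(F)|\le ChN^{-\alpha}\Big(\sum_{j\in\mathcal J}d_j^2\Big)^{1/2}+C/N .
$$
Let $\eta(y)$ be the total variation distance between $\nu^+$ and $\nu^-$ on $V'$. By (B5) and Step 1,
$$
\mathbb E\,\eta(Y)\le ChN^{-\alpha/2}+C/N .
$$

Both $\nu^+(\sigma_V=\cdot)$ and $\nu^-(\sigma_V=\cdot)$ are mixtures of the conditional laws given the boundary layer of $V'$. These laws have bounded ratios by Lemma 1, so $J_\nu(V,O)\le C\eta(y)$.

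We can therefore fix $N$ so large that the following holds for all large $L$. Replacing $\sigma_V$ by a fresh sample from $\nu_Y$ changes the law of $(\sigma_V,\sigma_O)$ by at most $\varepsilon/2$.

### 5. Only block sums of the observation matter

Keep $N$ fixed and subdivide the cores into small squares $Q_i$. Let $\Pi$ be the orthogonal projection of $\ell^2(\Lambda)$ onto functions constant on each $Q_i$. Put $Y'=s\Pi\sigma+\sqrt s\,\mathcal N$.

Given $\sigma_O$, the law of $\sigma_\Lambda$ has a density $g\le C$ with respect to $\mu$. The conditional densities of $Y$ and $Y'$ are $\mu(ge_\sigma)$ and $\mu(ge_{\Pi\sigma})$. By (B1), their squared distance in $L^2(\gamma)$ is
$$
\mathbb E\big[g(\sigma)g(\sigma')\big(e^{s\langle\sigma,\sigma'\rangle}-e^{s\langle\Pi\sigma,\Pi\sigma'\rangle}\big)\big],\tag{B8}
$$
where $\sigma,\sigma'$ are independent samples of $\mu$.

The joint law of the cores has density at most $C^{|\mathcal J|}$ with respect to the product of their marginals. By (B2), the first exponential is thus bounded in $L^2$, uniformly in $L$. The second obeys the same bound, by (B1) at intensity $2s$ and Jensen's inequality, because $e_{\Pi\sigma}$ is the conditional mean of $e_\sigma$ given $\Pi y$.

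The difference of the two exponents has $L^2$ norm at most $s\|(1-\Pi)G_\Lambda\|_{\rm HS}$. Here $s=O(L^{-7/4})$. By (1) and (A1), $c_0^2L^{1/4}G$ converges to $|z-w|^{-1/4}$ in $L^2$ on bounded sets. Hence (B8) is as small as we wish for all large $L$, once the squares are small enough.

We may therefore replace $Y$ by $Y'$ in Step 4, at a further cost of $\varepsilon/2$. Finally, $Y'$ is obtained from its sums over the squares $Q_i$ by adding independent noise. After normalization, these sums are the variables $Z_i$, with bounded coefficients $k_i$. ∎

## Appendix C: Proof of Theorem 1

We may assume that $0\in V$. By Lemma 1, all densities $p$ below lie in a fixed interval $[1/C,C]$. These bounds pass to the continuum by weak convergence.

On such laws, $\chi^2$ is Lipschitz in total variation, because $x^2/y$ is Lipschitz on the cone $0\le x\le Cy$. It also satisfies the data processing inequality.

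**Continuity in the domain.** Let $P_U$ denote conditional expectation given $\Phi_U$. Dilations act on $L^2(\Phi)$ by a strongly continuous unitary group $U_\lambda$, and $P_{\lambda V}=U_\lambda P_VU_\lambda^{-1}$. Hence $P_{\lambda V}\to P_V$ and $P_{E/\lambda}\to P_E$ strongly as $\lambda\downarrow1$.

For $1<\lambda<\lambda_0$, with $\lambda_0$ close to $1$,
$$
P_{E/\lambda}P_{\lambda V}=P_{E/\lambda}\,(P_{E/\lambda_0}P_{\lambda_0V})\,P_{\lambda V}.
$$
The middle factor is Hilbert–Schmidt, so the product converges in Hilbert–Schmidt norm. Thus
$$
\chi^2(\Phi_{\lambda V}:\Phi_{E/\lambda})\to\chi^2(\Phi_V:\Phi_E).\tag{C1}
$$

**Upper bound.** Apply Proposition 1 to $\overline V$, with $a$ small. It gives
$$
\chi^2(\sigma_V:\sigma_E)\le\chi^2(Z:\sigma_E)+C\varepsilon .
$$
By the Markov property, $E$ may be replaced on the right by the compact set $\overline E\cap2\overline W$. Applying Proposition 1 to that set gives a second vector $Z'$ with
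$$
\chi^2(\sigma_V:\sigma_E)\le\chi^2(Z:Z')+C\varepsilon .
$$
Along any subsequence on which the coefficients $k_i$ converge, the Gaussian noise makes $(Z,Z')$ converge in total variation. If $a$ is small in terms of $\lambda$, the two limits are noisy functions of $\Phi_{\lambda V}$ and $\Phi_{E/\lambda}$. Data processing and (C1) give
$$
\limsup_{L\to\infty}\chi^2(\sigma_V:\sigma_E)\le\chi^2(\Phi_V:\Phi_E).\tag{C2}
$$

**Reduction to finite alphabets.** Let $p$ and $p_L$ be the continuum and lattice densities. By martingale convergence, there are finite-valued functions $X$ and $X'$ of finitely many square magnetizations, in $V$ and $E$ respectively, whose density $\hat p$ satisfies $\|p-\hat p\|_2^2\le\varepsilon$. We choose them almost surely continuous, with every value having positive probability.

The law of their lattice versions $(X_L,X_L')$ converges to that of $(X,X')$. Its density $\hat p_L$ is an orthogonal projection of $p_L$. By Pythagoras and (C2),
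$$
\limsup_{L\to\infty}\|p_L-\hat p_L\|_2^2\le\chi^2(\Phi_V:\Phi_E)-\chi^2(X:X')\le\varepsilon .
$$

The mutual information is Lipschitz in the density, in $L^2$ norm. So is the sequence of singular values, measured in $\ell^2$. So is the RSMI of a rule, uniformly over rules, because a rule only averages the density.

For the densities $\hat p_L$ and $\hat p$, the three quantities in parts 1–3 are continuous functions of a finite joint distribution. Letting $\varepsilon\to0$ proves these parts. The choice $H=X_L$ proves part 4. ∎

## Appendix D: Proof of Theorem 2

By Theorem 1, it suffices to find the singular values of $P_EP_V$ in the continuum.

### 1. Reflection

Let $\theta$ be reflection in the real axis, and let $P_\pm$ be the projections for the upper and lower half-planes. We claim that
$$
\|P_-F\|^2=\mathbb E[F\,\theta F]\qquad\text{for }F\in\operatorname{Ran}P_+ .\tag{D1}
$$
By density, take $F$ to be a bounded continuous function of finitely many $\Phi(f_i)$. Let $F_L$ be its lattice version, and let $B$ be the closed lower half-disc of large radius $M$.

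Given the spins on the diameter and outside the full disc, the two half-discs are independent. By Lemma 1(iii), the spins outside the disc affect the conditional means by $O(M^{-\alpha})$. Reflection symmetry therefore gives, uniformly in $L$,
$$
\|\mathbb E[F_L|\sigma_B]\|^2=\mathbb E[F_L\,\theta F_L]+O(M^{-\alpha}).
$$
Testing $F_L$ against bounded continuous functions of magnetizations in $B$, and letting $L\to\infty$ and then $M\to\infty$, proves "$\le$" in (D1).

For the converse, apply Proposition 1 to $B$. It gives
$$
\|\mathbb E[F_L|\sigma_B]\|^2\le\|\mathbb E[F_L|Z]\|^2+C\varepsilon .
$$
Along subsequences, the density of $Z$ and its $F_L$-weighted density converge in $L^1$. The upper limit of the right side is thus at most $\|P_{\{\operatorname{Im}z<4a\}}F\|^2+C\varepsilon$. Translations act strongly continuously, so letting $\varepsilon,a\to0$ and $M\to\infty$ proves "$\ge$".

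The operator $A=P_+\theta P_+$ is self-adjoint, and $\|AF\|=\|P_-F\|$ on $\operatorname{Ran}P_+$. Equation (D1) therefore says that $A^2=A$. It follows that $A=P_-P_+$ is the orthogonal projection onto $\mathfrak H=\operatorname{Ran}P_+\cap\operatorname{Ran}P_-$, and that $\theta=1$ on $\mathfrak H$.

### 2. Dilation

The field $\Phi$ is determined by its moments (1), so it is Möbius covariant. Removing a point from a domain does not change the associated $\sigma$-algebra. We may therefore transport the preceding statements to the unit circle.

From now on $P_+$ and $P_-$ refer to the inside and outside of the circle, $\theta$ is the inversion $z\mapsto1/\bar z$, and $P=P_-P_+=P_+P_-$ projects onto $\mathfrak H$.

For $q<1$, the dilation $U_q$ preserves $\operatorname{Ran}P_+$, and its adjoint preserves $\operatorname{Ran}P_-$. Hence
$$
P_-U_qP_+=PU_qP .
$$
It follows that the operators $PU_qP$ form a strongly continuous contraction semigroup on $\mathfrak H$. They are self-adjoint because $\theta U_q\theta=U_{1/q}$. They thus equal $q^D$ for a self-adjoint $D\ge0$.

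For $R=1$ and $r=q$ we have $P_EP_V=P_-U_qP_+U_q^{-1}$. The canonical correlations are therefore the eigenvalues of $q^D$. This operator is Hilbert–Schmidt, so $D$ has discrete spectrum with finite multiplicities. It remains to show that $\operatorname{tr}x^D=\mathcal Z(x)$.

### 3. The lowest levels

For distinct points $z_1,\dots,z_k$ of the unit disc, let $[z]\in\mathfrak H$ be the limit of $P\prod_i\Phi(f_i)$ as $f_i\to\delta_{z_i}$. By (D1) the limit exists, and
$$
\langle[w],q^D[z]\rangle=q^{k/8}\,S(qz,1/\bar w)\prod_j|w_j|^{-1/4}.
$$
Polynomials in $\Phi$ are dense, so these vectors span a dense subspace. Vectors with even and odd $k$ are orthogonal.

Group the terms of (1) by the total charge $Q=\sum\tau_i$ of the points $z_i$. Their contribution to $(q^{k/8}S)^2$ is $q^{Q^2/4}$ times a power series in $q$. The constant term of this series is a function of $z$ times a function of $w$, and it is the same for $\pm Q$. For $Q=0$ the linear term vanishes, as one sees by flipping the inner charges. Taking square roots gives
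$$
\langle[w],q^D[z]\rangle=\begin{cases}S(z)S(w)+q\,a_1(z)a_2(w)+O(q^2)&\text{(even sector)},\\ q^{1/8}a_3(z)a_4(w)+O(q^{9/8})&\text{(odd sector)},\end{cases}
$$
with nonzero functions $a_i$.

Each displayed coefficient has rank one. The eigenvalues of $D$ below $9/8$ are therefore $0$, $1/8$ and $1$, and each is simple. The eigenvector for $1/8$ is $\psi=[0]$. For a single point $z$ we have $\langle[0],[z]\rangle=1$, which gives the formula used in Sec. V.

### 4. All multiplicities

We carry out the construction of Ref. [14] for the functions (1). Complexify $\mathfrak H$.

Insert two spins at $u\pm\delta$. By (1), $|2\delta|^{1/4}S(u+\delta,u-\delta,z)$ is a convergent series in $\delta$, $\bar\delta$ and $|\delta|$. It is even in $\delta$, with constant term $S(z)$. The same holds jointly for several such pairs.

Define insertions of $T(u)$ and $\bar T(u)$ as the coefficients of $\delta^2$ and $\bar\delta^2$. These coefficients are limits of rescaled angular averages. Joint convergence of the inner products shows that they define vectors of $\mathfrak H$.

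In the series for $S^2$, the coefficient of $\delta^2$ multiplies each term of (1) by $\frac18\big(\sum_i\tau_i/(u-z_i)\big)^2$. Differentiating (1) directly identifies the result as the Ward identity
$$
\langle T(u)\,\sigma(z_1)\cdots\sigma(z_n)\rangle=\sum_i\Big(\frac{1/16}{(u-z_i)^2}+\frac{\partial_{z_i}}{u-z_i}\Big)S(z).\tag{D2}
$$

Apply (D2) at a point $v$ to a correlation containing another pair $u\pm\delta$, and put $x=v-u$. On the series of that pair, the two corresponding terms act as
$$
\frac{x^2+\delta^2}{8(x^2-\delta^2)^2}+\frac{x\partial_u+\delta\partial_\delta-\frac18}{x^2-\delta^2}.
$$
The coefficient of $\delta^2$ gives
$$
T(v)T(u)=\frac{1/4}{x^4}+\frac{2T(u)}{x^2}+\frac{\partial T(u)}x+\text{regular}.
$$
The coefficient of $\bar\delta^2$ shows that $T(v)\bar T(u)$ is regular.

Let $L_n=\oint u^{n+1}T(u)\,du/2\pi i$, on a circle in the disc enclosing all other insertions, and define $\bar L_n$ similarly. Exchanging contours shows that these form two commuting Virasoro algebras with central charge $1/2$. Möbius covariance of $S$ makes $T$ covariant with weight $2$, so inversion gives $L_n^\dagger=L_{-n}$.

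By (D2), $L_0+\bar L_0=D$. Also $L_0-\bar L_0$ generates rotations, so it has integer spectrum. The modes shift $D$ by integers, and their dense domain projects onto every eigenspace. By the adjoint relation they induce operators on the algebraic sum of the eigenspaces.

This is a unitary positive-energy representation. It is therefore a direct sum of products of irreducible modules, with weights $h,\bar h\in\{0,\frac1{16},\frac12\}$ [15]. Since $h-\bar h$ is an integer, $h=\bar h$. By Step 3, each of the three possibilities occurs exactly once.

The characters for $h=0$ and $h=\frac12$ are
$$
\tfrac12\Big[\prod_{k\ge1}(1+x^{k-1/2})\pm\prod_{k\ge1}(1-x^{k-1/2})\Big],
$$
and the character for $h=\frac1{16}$ is $x^{1/16}\prod_{k\ge1}(1+x^k)$ [15]. The sum of their squares is (2). ∎

## Appendix E: Comparison to earlier work

The closest result is that of Gordon *et al.* [4]. They expressed the optimal encoder on a cylinder, for a wide buffer, through the leading transfer-matrix eigenvectors, and related it to the plane by conformal invariance. The expectation that the operator spectrum governs the RSMI is theirs. Theorem 2 proves it for the lattice model in the plane, for every level and every buffer thickness. Studies of mutual information between adjacent regions [23] concern a different quantity, which obeys an area law.

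References [6,7] supply the field $\Phi$, and Ref. [22] reconstructs it from the spin interfaces. Such convergence results give lower bounds on lattice information. The matching upper bound comes from Proposition 1, whose role resembles that of the gluing theorem of Schramm and Smirnov for percolation [21].

Several ingredients are borrowed. Observing spins through Gaussian noise is stochastic localization [17]. Playing a bounded free-energy cost against the response to a random field goes back to Aizenman and Wehr [18], and was developed at the planar critical point by Ding, Huang and Xia [19]. In our argument the field is generated by the spins themselves, and the cost is a relative entropy. Lemma 1 is a direct consequence of Refs. [8,9], and we claim no novelty for it. The second-moment estimates follow the approach of Ref. [20]. The passage from a Markov property to a semigroup is Nelson's [12], and the representation theory in Appendix D is classical [14,15].
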